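# Private Learning with Public Data from Õ(√d) Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled public data makes every learnable function class privately learnable. Block, Bun, Desai, Shetty and Wu (2024) showed that this can be achieved efficiently, where efficiency means few calls to a non-private empirical risk minimization oracle. For a class of Gaussian complexity $\sqrt d$ and fixed accuracy, their general algorithm takes about $d^5$ private samples and $d^2$ calls. We give an algorithm that takes $\tilde O(d)$ private samples and only $\tilde O(\sqrt d)$ calls, made in polylogarithmically many rounds. Its private sample complexity is optimal up to logarithms in the complexity of the class, the accuracy and the privacy parameter. It is proper and needs no convexity of the class or the loss. For classes of VC dimension or pseudo-dimension $d$, all other parameters enter the number of calls only logarithmically. The main tool is a privacy bound for noisy averages of perturbed minimizers that applies even when the average has too few terms to concentrate.

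## 1 Introduction

Differential privacy rules out some very simple learning tasks, including thresholds on the real line (Alon, Livni, Malliaris and Moran, 2019). A small unlabeled public sample removes the obstacle. One builds a cover of the class from the public points and applies the exponential mechanism to it (Beimel et al., 2013; Alon, Bassily and Moran, 2019). The cover, however, has exponential size.

Block, Bun, Desai, Shetty and Wu (2024), henceforth BBDSW, replaced the cover by polynomially many calls to an empirical risk minimization (ERM) oracle. They also allowed the private features to have density up to $1/\sigma$ relative to the public ones. Their general algorithm is expensive in both samples and calls. Their algorithm for binary classification makes two calls but needs a sample quadratic in the VC dimension. They asked whether an oracle-efficient learner can have optimal sample complexity. Since each call stands for a complete training run, we ask in addition: *how few calls suffice for optimal sample complexity?*

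**Theorem 1 (Informal version of Theorem 3).** *Let $\mathcal F$ be a bounded class with Gaussian complexity $\sqrt d$, and let the loss be Lipschitz. There is a proper $(\varepsilon,\delta)$-private learner with excess risk $\alpha$ that uses $\tilde O(d/(\varepsilon\alpha^2))$ private samples and $\tilde O(\sqrt d/\alpha)$ oracle calls. If $\mathcal F$ has VC dimension or pseudo-dimension $d$, then $\tilde O(d/\alpha^2+d/(\varepsilon\alpha))$ private samples and $\tilde O(\sqrt d)$ calls suffice.*

The table omits logarithms and the Lipschitz constant.

| Class | Algorithm | Private samples | Public samples | Calls |
|---|---|---|---|---|
| Gaussian complexity $\sqrt d$ | BBDSW | $d^5/(\sigma^{12}\varepsilon^3\alpha^{14})$ | $d/(\sigma^2\alpha^2)$ | $d^2/(\sigma^8\varepsilon^2\alpha^8)$ |
| | Corollary 1 | $d/(\varepsilon\alpha^2)$ | $d/(\sigma\alpha^2)$ | $\sqrt d/\alpha$ |
| VC dimension $d$ | BBDSW, $\sigma=1$ | $d^2/(\varepsilon\alpha^4)$ | $d/\alpha^2$ | $2$ |
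| | Theorem 4 | $d/\alpha^2+d/(\varepsilon\alpha)$ | $d/(\sigma\alpha)$ | $\sqrt d$ |

Both of our private sample bounds are optimal up to logarithms (Proposition 1). This answers the question of BBDSW for approximate privacy, the notion in their main theorem. With the other parameters fixed, our calls contain $\tilde O(d^{3/2})$ examples in total, fewer than a single call of their two-call classifier.

As in their main theorem, we assume an exact oracle. For real-valued classes we use the freedom, granted by their definition of the oracle, to attach an arbitrary loss to each point. For binary classes, weighted classification suffices. We do not prove that $\sqrt d$ calls are necessary.

### 1.1 Related Work

**Oracle efficiency in private and online learning.** Neel et al. (2019) treat classes with small separator sets. Block and Shetty (2025) improve on BBDSW and obtain optimal rates for classes whose members are well separated in $L^2$. A general binary class restricted to $m$ public points is only $m^{-1/2}$-separated. Averaging perturbed minimizers and then adding noise appears in Neel et al. (2020) and in BBDSW. Both prove privacy through concentration of the average, which we avoid. Our use of Gaussian smoothing draws on Abernethy et al. (2014). Gaussian perturbations also underlie the recent online learners of Buzaglo and Hazan (2026) and Voitovych et al. (2026). Menart and Nikolov (2025) and Steinke and Steinke (2025) study the query cost of privacy in other oracle models.

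**Private learning with public data.** For $\sigma=1$, Alon, Bassily and Moran (2019) obtain the sample sizes of Theorem 4 with an inefficient, purely private algorithm. Ullah et al. (2024) give statistical guarantees in terms of the fat-shattering dimension. Teacher-ensemble methods (Bassily et al., 2018; Liu et al., 2021) are efficient. Their distribution-free bounds need about $d^{3/2}$ private samples and, in the agnostic case, reach a constant multiple of the optimal error.

**Localization and reweighting.** Feeding noisy means back into an objective is inspired by stochastic localization (Eldan, 2013). Shrinking the search region in stages follows Feldman et al. (2020), and denoising by projection follows Nikolov et al. (2013). Our treatment of real-valued classes adapts the reweighting method of Clarkson (1995), in the spirit of the compression schemes of Hanneke et al. (2019).

## 2 Preliminaries

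Let $\mathcal F$ be a class of functions $\mathcal X\to[-1,1]$. Let $\ell:[-1,1]\times\mathcal Y\to[0,1]$ be $\lambda$-Lipschitz in its first argument, with $\lambda\ge1$. The private data set $\mathcal D$ consists of $n$ independent pairs $(X_i,Y_i)\sim\nu$. We write $L(f)=\mathbb E_\nu\,\ell(f(X),Y)$ and $L_{\mathcal D}(f)=\frac1n\sum_i\ell(f(X_i),Y_i)$. We make the usual measurability assumptions.

**Definition 1 (Dwork et al., 2006).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if $\mathbb P(\mathcal A(\mathcal D)\in A)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in A)+\delta$ for all events $A$ and all $\mathcal D,\mathcal D'$ differing in one entry. A score $q_{\mathcal D}$ has *sensitivity* $\Delta$ if $\sup|q_{\mathcal D}-q_{\mathcal D'}|\le\Delta$ for all such pairs.

**Definition 2.** An *$(\alpha,\beta)$-learner* returns $\hat f\in\mathcal F$ such that $L(\hat f)\le\inf_{\mathcal F}L+\alpha$ with probability at least $1-\beta$.

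**Definition 3.** The public points $Z_1,\dots,Z_m\sim\mu$ are independent of one another and of $\mathcal D$. The marginal $\nu_x$ is *$\sigma$-smooth* if $d\nu_x/d\mu\le1/\sigma$.

Smoothness is used only for accuracy. Privacy will hold for all private data sets and every fixed public sample.

**Definition 4 (BBDSW).** An *ERM oracle* is a fixed map that takes points $x_i$ and functions $\ell_i:\mathbb R\to\mathbb R$ to a minimizer of $\sum_i\ell_i(f(x_i))$ over $\mathcal F$.

Our $\ell_i$ take finitely many values on the range of $\mathcal F$, so minimizers exist. Ties may be broken arbitrarily.

**Definition 5.** The Gaussian complexity is $\overline{\mathcal G}_k=\sup_{x_1,\dots,x_k}\mathbb E\sup_f k^{-1/2}\sum_i\xi_if(x_i)$, where the $\xi_i$ are independent standard Gaussians. The dimension $\mathsf{fat}_\gamma$ is the largest $k$ for which there are $x_1,\dots,x_k$ and $r_1,\dots,r_k$ such that every $b\in\{\pm1\}^k$ has an $f\in\mathcal F$ with $b_i(f(x_i)-r_i)\ge\gamma$ for all $i$.

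The learner is given a nonincreasing bound $d_\gamma\ge1+\mathsf{fat}_\gamma$. For $a\in(0,1]$, put
$$\Psi_a=\sup_{a\le\gamma\le1}\gamma\, d_\gamma .$$

We use four standard facts.

- **(F1)** On any $k$ points and for $\gamma\le1$, the class has an $\ell_\infty$ cover of radius $\gamma$ whose size has logarithm at most $Cd_{\gamma/4}\log^2(2k/\gamma)$ (Anthony and Bartlett, 1999, Theorem 12.8).
- **(F2)** With probability $1-\beta$, $\sup_{\mathcal F}|L-L_{\mathcal D}|\le C\big(\lambda\overline{\mathcal G}_n+\sqrt{\log(2/\beta)}\big)/\sqrt n$ (Bartlett and Mendelson, 2002).
- **(F3)** An adaptive composition of $k$ mechanisms, each $(\varepsilon_0,\delta_0)$-private, is $(k\varepsilon_0,k\delta_0)$-private. For $\varepsilon_0\le1$ it is also $\big(\varepsilon_0\sqrt{2k\log(1/\delta_0)}+2k\varepsilon_0^2,\,(k+1)\delta_0\big)$-private (Dwork and Roth, 2014, Section 3.5).
- **(F4)** If, on every data set, an algorithm can be coupled to agree with an $(\varepsilon,\delta_1)$-private algorithm with probability $1-\delta_2$, then it is $(\varepsilon,\delta_1+(1+e^\varepsilon)\delta_2)$-private. This is immediate from Definition 1.

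**Notation.** Throughout, $\varepsilon,\delta,\alpha,\beta\in(0,1)$, and $C,c$ denote positive universal constants. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|f\|_Z=\max_i|f(Z_i)|$. The notation $\tilde O$ hides a fixed power of the logarithm of the parameters in the statement, including $1/\delta$ and $1/\beta$.

## 3 Algorithms for Private Learning with Few Oracle Calls

Our construction has two parts. The first privately selects a vector from a finite set that is accessible only through optimization. The second reduces learning to polylogarithmically many such selections.

### 3.1 Private Selection

Let $V\subset\mathbb Z^m$ be a nonempty set that does not depend on $\mathcal D$. It has at most $e^D$ elements and diameter at most $\rho$, where $D,\rho\ge1$ are known. Let $q=q_{\mathcal D}:V\to\mathbb R$ have sensitivity $\Delta$. A *query* specifies $b,\kappa\ge0$ and $w\in\mathbb R^m$, and receives a minimizer and the minimum value of
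$$b\,q(v)+\kappa\|v\|^2-\langle w,v\rangle,\qquad v\in V. \tag{1}$$
When $b=0$, the answer must not depend on $\mathcal D$.

Let $\Lambda=\lceil C_0\log(2D\rho/\delta)\rceil$ for a large constant $C_0$, and then replace $D$ by $\max\{D,\Lambda\}$. Set
$$\theta=\frac1{80\sqrt\Lambda},\qquad \tau_j=2^{-j}\sqrt\Lambda,\qquad \kappa_j=\tau_j^{-2}\quad(j\ge0).$$
Let $K$ be the first index with $\tau_K\le\theta/\sqrt D$, and set
$$\eta=32(K+1)\sqrt{2D}/\theta^2,\qquad \omega=128\Lambda\eta\sqrt D .$$
All vectors $g,g_{j,i},\xi_j$ below are independent draws from $\mathcal N(0,I_m)$.

> **Algorithm 1: $\mathsf{Contract}(V,Q)$**
>
> 1. Draw $g$.
> 2. For $j=0,\dots,K$:
>    - For $i=1,\dots,2^j$, compute
>    $$v_{j,i}=\arg\min_{v\in V}\ Q(v)+\kappa_{j-1}\|v-y_{j-1}\|^2-\langle\eta g+g_{j,i}/\tau_j,\ v\rangle,$$
>    omitting the middle term when $j=0$.
>    - Set $\bar v_j=2^{-j}\sum_iv_{j,i}$ and $y_j=\bar v_j+\tau_j\xi_j$.
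> 3. Output the point $\hat v\in V$ nearest to $y_K$.

> **Algorithm 2: $\mathsf{Select}$**
>
> 1. Rescale $q$ to have sensitivity $\Delta_0=c_0\varepsilon/\Lambda^{5/2}$, for a small constant $c_0$. Obtain $p_0\in V$ from the query $(0,0,0)$. Let $R_k=3\rho\,2^{-k}$.
> 2. For $k=0,\dots,\Lambda-1$:
>    - In the coordinates $v\mapsto(v-p_k)/R_k$, run $\mathsf{Contract}$ independently $\Lambda$ times with $Q=q+\omega\|\cdot\|^2$.
>    - In the original coordinates, give each of the $\Lambda$ outputs $p$ the score $S(p)=\min_{v\in V}\{q(v)+\omega\|v-p\|^2/R_{k+1}^2\}$.
>    - Choose $p_{k+1}$ among these outputs with probability proportional to $e^{-S(p)}$.
> 3. Output $p_\Lambda$.

After expanding the squares, each minimization is a query of the form (1).

**Theorem 2.** *$\mathsf{Select}$ is $(\varepsilon,\delta)$-private and makes $\tilde O(\sqrt D)$ queries in $\tilde O(1)$ adaptive rounds. Its output $p$ always lies in $V$, and with probability at least $1-\delta$,*
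$$q(p)\le\min_Vq+\tilde O(D\Delta/\varepsilon).$$

Up to logarithms, this is the error of the exponential mechanism of McSherry and Talwar (2007).

### 3.2 From Selection to Learning

A *box* is a nonempty subclass $\{f\in\mathcal F:f(Z_i)\in I_i\text{ for all }i\}$, where the sets $I_i$ are known. One oracle call optimizes over a box, by charging each violated constraint more than the oscillation of the remaining objective. To *pick* a member of a box means to make such a call with no other terms. Picking never involves $\mathcal D$.

The next routine shrinks a box $\mathcal H$ to diameter $\gamma\le1$ in $\|\cdot\|_Z$. It nearly preserves the minimum of a score $q(f)=\sum_i\ell_i(f(X_i))$ with finite-valued $\ell_i$ and sensitivity $\Delta$. Put
$$T=\lfloor4\log m\rfloor+1,\qquad \delta'=\delta/(8T),\qquad \chi(x)=\min\{1,|x|/\gamma\}.$$
Let $N$ be the bound from (F1) on the size of a cover of radius $\gamma/(80T)$ on the public points, and let $s=\lceil64\log(2N^2/\delta')\rceil$.

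> **Algorithm 3: $\mathsf{Refine}(\mathcal H,q,\gamma,\varepsilon,\delta)$**
>
> Start from $\mathcal H_1=\mathcal H$. For $t=1,\dots,T$:
>
> 1. Define $w_{t,i}(f)=\exp\big(\sum_{r<t}\chi(f(Z_i)-h_r(Z_i))\big)$ and $W_t=me^{(t-1)/4}$.
> 2. Draw independent uniform $U_1,\dots,U_m\in[0,1]$ and define
> $$\phi(f)_i=\mathbf 1\{U_i\le s\,w_{t,i}(f)/W_t\}\cdot\big(1+\lfloor80(f(Z_i)+1)/\gamma\rfloor\big).$$
> 3. Run $\mathsf{Select}$ on $V=\phi(\mathcal H_t)$ with the score $v\mapsto\min\{q(f):f\in\mathcal H_t,\ \phi(f)=v\}$. Use privacy parameters $(\varepsilon/T,\delta')$, $D=8s\log(1+161m/\gamma)$ and $\rho=161\sqrt m/\gamma$. Call the result $p$.
> 4. Let $\mathcal H_{t+1}=\{f\in\mathcal H_t:\phi(f)=p\}$ and pick $h_t\in\mathcal H_{t+1}$.
>
> Output $\mathcal H_{T+1}$.

The coordinate $\phi(f)_i$ depends on $f$ only through $f(Z_i)$. Hence each $\mathcal H_t$ is a box, and each query (1) is one ERM call on at most $n+m$ points. When $b=0$, the private points are left out of the call.

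The learner applies $\mathsf{Refine}$ at the scales $\gamma_k=2^{-k}$, clipping predictions so that the sensitivity falls with the scale.

> **Algorithm 4: Private learner with resolution $a\in(0,1]$**
>
> Let $k_*$ be the least $k\ge0$ with $\gamma_k<320Ta$, and let $\mathcal F_0=\mathcal F$. For $k=0,\dots,k_*-1$:
>
> 1. Pick $f_k\in\mathcal F_k$. Let $\pi_i$ be the projection onto $[f_k(X_i)-6\gamma_k,\ f_k(X_i)+6\gamma_k]$.
> 2. Let $\ell_i(u)$ be $\ell(\pi_i(u),Y_i)-\ell(f_k(X_i),Y_i)$, rounded toward zero to a multiple of $\lambda a$. The score $q_k(f)=\sum_i\ell_i(f(X_i))$ has sensitivity $12\lambda\gamma_k$.
> 3. Set $\mathcal F_{k+1}=\mathsf{Refine}\big(\mathcal F_k,q_k,\gamma_k,\varepsilon/k_*,\min\{\delta,\beta\}/(3k_*)\big)$.
>
> Pick and output $\hat f\in\mathcal F_{k_*}$.

**Theorem 3.** *Suppose $d_a<\infty$. Algorithm 4 is $(\varepsilon,\delta)$-private and makes $\tilde O(\sqrt{d_a})$ oracle calls in $\tilde O(1)$ adaptive rounds. If $\nu_x$ is $\sigma$-smooth, then with probability at least $1-\beta$,*
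$$L(\hat f)-\inf_{\mathcal F}L\ \le\ C\,\frac{\lambda\overline{\mathcal G}_n+\sqrt{\log(2/\beta)}}{\sqrt n}+\lambda\cdot\tilde O\Big(a+\frac{\Psi_a}{\varepsilon n}+\frac{\Psi_a}{\sigma m}\Big). \tag{2}$$
*The hidden factors are powers of $\log(2nmd_a/(a\delta\beta))$.*

The first term is the usual bound for non-private ERM. The algorithm does not need to know $\sigma$.

**Corollary 1.** *Let $d\ge1$. The following resources suffice for an $(\varepsilon,\delta)$-private algorithm that is an $(\alpha,\beta)$-learner for all $\sigma$-smooth marginals.*

1. *If $\sup_k\overline{\mathcal G}_k\le\sqrt d$: $\ n=\tilde O\big(\frac{\lambda^2d}{\varepsilon\alpha^2}\big)$, $\ m=\tilde O\big(\frac{\lambda^2d}{\sigma\alpha^2}\big)$, and $\tilde O(\lambda\sqrt d/\alpha)$ calls.*
2. *If $\mathcal F$ has pseudo-dimension $d$: $\ n=\tilde O\big(\frac{\lambda^2d}{\alpha^2}+\frac{\lambda d}{\varepsilon\alpha}\big)$, $\ m=\tilde O\big(\frac{\lambda d}{\sigma\alpha}\big)$, and $\tilde O(\sqrt d)$ calls.*

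*Proof.* A $\gamma$-shattered set of size $k$ gives $\overline{\mathcal G}_k\ge\gamma\sqrt{2k/\pi}$. In case 1 we may therefore take $d_\gamma=3d/\gamma^2$, so that $\Psi_a=3d/a$. In case 2 we may take $d_\gamma=d+1$, and $\overline{\mathcal G}_n=O(\sqrt d)$ by the standard chaining bound. Apply (2) with $a$ equal to $\alpha/\lambda$ divided by a large enough polylogarithmic factor. ∎

The privacy term in (2) is nearly tight for each individual class. Define
$$\psi(t)=\sup_{\gamma>0}\gamma\min\{1,\mathsf{fat}_\gamma/t\}.$$
Take $d_\gamma=1+\mathsf{fat}_\gamma$, $t=\varepsilon n$ and $a=\psi(t)+1/t$, assuming $a\le1$. Every $\gamma\ge a$ has $\mathsf{fat}_\gamma<t$, so $\Psi_a/t\le a$. If $\sigma m\ge t$, the second term of (2) is thus $\lambda\cdot\tilde O(\psi(t)+1/t)$. Appendix D proves the following converse by a standard group privacy argument.

**Proposition 1.** *Let $\delta\le\varepsilon/10$. There is a convex $1$-Lipschitz loss such that, for every class, every $(\varepsilon,\delta)$-private learner has worst-case expected excess risk at least $\psi(\varepsilon n)/100$. This holds even if $\mu=\nu_x$ is known. For binary classes of VC dimension $d\ge2$ under the 0-1 loss, the corresponding bound is $c\min\{1,d/(\varepsilon n)\}$.*

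The class $\{\pm\gamma\}^k$ on $k$ points has Gaussian complexity at most $\gamma\sqrt k$. Taking $\gamma=200\alpha$ and $k=\lfloor d/\gamma^2\rfloor$ shows that, for small $\alpha$, expected excess risk $\alpha$ requires $n=\Omega(d/(\varepsilon\alpha^2))$ in case 1. For VC classes, Proposition 1 and the classical non-private lower bound give $n=\Omega(d/\alpha^2+d/(\varepsilon\alpha))$.

## 4 Analysis Techniques

We now state the main intermediate results and derive Theorem 3 from them. Their proofs are in the appendices.

### 4.1 Privacy of Short Averages

A perturbed minimizer is the gradient, at a Gaussian point, of a convex function $\Phi(w)=\max_v\{\langle w,v\rangle-Q(v)\}$. Changing one example moves $\Phi$ only slightly in the supremum norm, but it can move $\nabla\Phi$ across the whole feasible set. Our main technical result shows that closeness in the supremum norm is enough.

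**Proposition 2.** *Let $\Phi_0,\Phi_1:\mathbb R^m\to\mathbb R$ be convex and $R$-Lipschitz, with $\sup|\Phi_0-\Phi_1|\le\Delta$. Let $\Lambda\ge2$ and $\tau>0$, and let $J\ge R\sqrt\Lambda/\tau$ be a positive integer. For independent standard Gaussian vectors $g_1,\dots,g_J,\xi$, put*
$$Y_b=\frac1J\sum_{j=1}^J\nabla\Phi_b(g_j)+\tau\xi,\qquad b\in\{0,1\}.$$
*Then for every Borel set $A$,*
$$\mathbb P(Y_1\in A)+e^{-\Lambda}\le e^{C\sqrt\Lambda\,\Delta/\tau}\big(\mathbb P(Y_0\in A)+e^{-\Lambda}\big).$$

The sampling error of the average can be $R/\sqrt J$. An argument that hides this error under the noise needs $J\gtrsim(R/\tau)^2$, and more as $\varepsilon$ decreases. Proposition 2 needs only $J\approx R/\tau$, whatever the privacy level. In Algorithm 1, $R/\tau$ is at most $\tilde O(\sqrt D)$, which is the source of our oracle bound.

### 4.2 Contraction Analysis

An average of good points may be far from every good point. Algorithm 1 prevents this by keeping its minimizers together. The shared perturbation $\eta g$ thins out the set of near-minimizers. Each release $y_j$ then pulls the next batch toward the current mean, strongly enough to withstand a doubling of the fresh perturbation.

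The *confined* version of $\mathsf{Contract}$ performs the minimizations of Step 2 over $U=\{v\in V:\|v\|\le1\}$. We use it only in the analysis.

**Lemma 1.** *Let $V\subset\mathbb R^m$ contain $0$ and have at most $e^D$ elements, and let $Q$ be arbitrary. With probability at least $1/2$, the output $\hat v$ of confined $\mathsf{Contract}$ is within distance $10\theta$ of some $u\in U$ with $Q(u)\le\min_UQ+7\eta\sqrt D$.*

Appendix B proves this lemma and shows that the penalty $\omega\|\cdot\|^2$ makes confinement automatic with high probability. Theorem 2 follows.

### 4.3 Learning Guarantees and Concluding the Proof

Rounding a real-valued class on $m$ points can create exponentially many patterns in $m$, even when its fat-shattering dimension is small. This is why $\mathsf{Refine}$ selects sparse sketches $\phi(f)$, with weights that steer later sketches toward the coordinates still unresolved.

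**Lemma 2.** *Let $\gamma^\circ=\gamma/(320T)$. $\mathsf{Refine}$ is $(\varepsilon,\delta)$-private and makes $\tilde O(\sqrt{d_{\gamma^\circ}})$ calls in $\tilde O(1)$ rounds. It outputs a box $\mathcal H'\subseteq\mathcal H$. With probability at least $1-\delta$, this box has $\|\cdot\|_Z$-diameter at most $\gamma$ and*
$$\min_{\mathcal H'}q\le\min_{\mathcal H}q+\tilde O(\Delta d_{\gamma^\circ}/\varepsilon).$$

The next lemma transfers closeness from public points to private points.

**Lemma 3.** *Let $\nu_x$ be $\sigma$-smooth and $\gamma\le1$. With probability at least $1-\beta$, all $f,h\in\mathcal F$ with $\|f-h\|_Z\le2\gamma$ satisfy*
$$\frac1n\#\{i:|f(X_i)-h(X_i)|>6\gamma\}\le\tilde O(d_{\gamma/4})\Big(\frac1n+\frac1{\sigma m}\Big).$$

*Proof of Theorem 3.* If $k_*=0$, the output ignores $\mathcal D$ and (2) is trivial, so assume $k_*\ge1$. Privacy follows from Lemma 2 and (F3), since picking is post-processing. For $k<k_*$ we have $\gamma_k^\circ\ge a$, which gives the bounds on calls and rounds.

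With probability at least $1-\beta$, the conclusion of Lemma 2 holds at every level, Lemma 3 holds at all scales $\gamma_0,\dots,\gamma_{k_*}$, and (F2) holds. Work on this event. Then $\mathcal F_k$ has $\|\cdot\|_Z$-diameter at most $2\gamma_k$ for all $k\le k_*$.

For $x\in[0,2]$ we have $(x-6\gamma_k)_+\le\sum_{j=0}^k6\gamma_j\mathbf 1\{x>6\gamma_j\}$. Also $\gamma_jd_{\gamma_j/4}\le4\Psi_a$ for $j\le k_*$. Lemma 3 therefore gives, for all $f,h\in\mathcal F_k$,
$$\frac1n\sum_i\big(|f(X_i)-h(X_i)|-6\gamma_k\big)_+\le E:=\tilde O\Big(\frac{\Psi_a}n+\frac{\Psi_a}{\sigma m}\Big). \tag{3}$$
Thus, on $\mathcal F_k$, the function $q_k/n$ is within $\lambda(E+a)$ of $L_{\mathcal D}-L_{\mathcal D}(f_k)$. Since $\gamma_kd_{\gamma_k^\circ}\le320T\Psi_a$, Lemma 2 yields
$$\inf_{\mathcal F_{k+1}}L_{\mathcal D}\le\inf_{\mathcal F_k}L_{\mathcal D}+2\lambda(E+a)+\lambda\cdot\tilde O\Big(\frac{\Psi_a}{\varepsilon n}\Big).$$
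At the last level, (3) gives $L_{\mathcal D}(\hat f)\le\inf_{\mathcal F_{k_*}}L_{\mathcal D}+\lambda(6\gamma_{k_*}+E)$, and $\gamma_{k_*}<320Ta$. Sum over the $O(\log(2/a))$ levels and apply (F2). ∎

## 5 Differentially Private Classification

For binary classes, one selection is enough and the oracle only has to solve weighted classification problems.

**Theorem 4.** *Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and let $\ell$ be the 0-1 loss. There is an $(\varepsilon,\delta)$-private algorithm that makes $\sqrt d\cdot\mathrm{polylog}(2dm/(\delta\beta))$ calls to a weighted classification oracle. It is an $(\alpha,\beta)$-learner for all $\sigma$-smooth marginals with*
$$n=\tilde O\Big(\frac d{\alpha^2}+\frac d{\varepsilon\alpha}\Big),\qquad m=\tilde O\Big(\frac d{\sigma\alpha}\Big).$$

*Proof.* Let $V\subseteq\{0,1\}^m$ be the set of labelings of the public points by $\mathcal F$. Let $q(v)$ be the least value of $nL_{\mathcal D}(f)$ among the $f$ with labeling $v$. This score has sensitivity $1$. By Sauer's lemma we may take $D=1+d\log(m+1)$, and we may take $\rho=\sqrt m$. Since $\|v\|^2=\sum_iv_i$, each query (1) is a weighted classification problem. Negative weights are handled by flipping labels.

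Run $\mathsf{Select}$ with parameters $(\varepsilon,\min\{\delta,\beta\}/3)$, and pick $\hat f$ with the selected labeling. Privacy and the number of calls follow from Theorem 2. With probability $1-\beta/3$, some $f$ with $\|f-\hat f\|_Z=0$ has
$$L_{\mathcal D}(f)\le\min_{\mathcal F}L_{\mathcal D}+\tilde O(d/(\varepsilon n)).$$
Lemma 3 with $\gamma=1/8$ gives $L_{\mathcal D}(\hat f)\le L_{\mathcal D}(f)+\tilde O(d/n+d/(\sigma m))$. Conclude with (F2) and $\overline{\mathcal G}_n=O(\sqrt d)$. ∎

We leave open whether fewer than $\sqrt d$ calls can achieve these sample sizes, and whether $\tilde O(\sqrt d)$ calls can achieve them under pure privacy.

## Appendix A. Gaussian Smoothing and Proof of Proposition 2

The key step is to dominate the Hessians of a smoothed indicator, over a whole ball, by one matrix of small Frobenius norm.

**Lemma 4.** *Let $G(x)=\mathbb P(x+\xi\in A)$ with $\xi\sim\mathcal N(0,I_m)$. Let $\Lambda\ge2$, $b=G(0)^{1-1/\Lambda}$ and $\mathcal B=\{x:\|x\|\le\Lambda^{-1/2}\}$. Then:*

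1. *$b\le C(G(x)+e^{-\Lambda})$ for all $x\in\mathcal B$.*
2. *$\mathbb E\sup_{x\in\mathcal B}|\langle g,\nabla G(x)\rangle|\le C\sqrt\Lambda\,b$ for $g\sim\mathcal N(0,I_m)$.*
3. *There is a matrix $B\succeq0$ with $\|B\|_F\le C\Lambda b$ and $-B\preceq\nabla^2G(x)\preceq B$ for all $x\in\mathcal B$.*

*Proof.* Let $r=\Lambda/(\Lambda-1)\le2$ be the exponent conjugate to $\Lambda$.

For part 1, Hölder's inequality gives
$$G(0)=\mathbb E\big[\mathbf 1_A(x+\xi)e^{-\langle x,\xi\rangle-\|x\|^2/2}\big]\le\sqrt e\,G(x)^{1-1/\Lambda}.$$
Now apply twice the inequality $u^{1-1/\Lambda}\le e(u+e^{-\Lambda})$, which holds for all $u\ge0$.

For the other parts, let $\zeta\sim\mathcal N(0,I_m/2)$ and $F(x)=\mathbb P(x+\zeta\in A)$, so that $G(x)=\mathbb EF(x+\zeta)$. Put $e_x=\exp(2\langle x,\zeta\rangle-\|x\|^2)$. A change of measure gives, for $k=1,2$ and $x\in\mathcal B$,
$$\nabla^kG(x)=\mathbb E[\nabla^kF(\zeta)\,e_x],\qquad (\mathbb Ee_x^{2\Lambda})^{1/(2\Lambda)}=e^{(2\Lambda-1)\|x\|^2}\le e^2. \tag{4}$$

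For a unit vector $u$, a symmetric matrix $S$ with $\|S\|_F=1$, and any $y$,
$$\langle u,\nabla F(y)\rangle=\mathbb E[\mathbf 1_A(y+\zeta)\,2\langle u,\zeta\rangle],\qquad \langle S,\nabla^2F(y)\rangle=\mathbb E[\mathbf 1_A(y+\zeta)(4\zeta^\top S\zeta-2\operatorname{tr}S)].$$
The two weights are centered Gaussian polynomials of degrees $1$ and $2$ with bounded variance. By hypercontractivity, their $L^\Lambda$ norms are at most $C\sqrt\Lambda$ and $C\Lambda$. Hölder's inequality then gives $\|\nabla^kF(y)\|_F\le C\Lambda^{k/2}F(y)^{1/r}$, and hence
$$\big(\mathbb E\|\nabla^kF(\zeta)\|_F^r\big)^{1/r}\le C\Lambda^{k/2}b. \tag{5}$$

By (4), the supremum in part 2 is at most $e^2\big(\mathbb E_\zeta|\langle g,\nabla F(\zeta)\rangle|^r\big)^{1/r}$. Take the expectation over $g$ and use Jensen's inequality and (5). This proves part 2.

For part 3, write $M=\nabla^2F(\zeta)$ and interpret $0/0$ as $0$. For $x\in\mathcal B$ and any vector $u$, Cauchy–Schwarz gives
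$$\|\nabla^2G(x)u\|^2\le\mathbb E\big[\|M\|_F\,e_x^2\big]\cdot\mathbb E\big[\|Mu\|^2/\|M\|_F\big].$$
By Hölder's inequality, (4) and (5), the first factor is at most $b':=C\Lambda b$, uniformly in $x\in\mathcal B$. Define $B\succeq0$ by $B^2=b'\,\mathbb E[M^2/\|M\|_F]$. Then $(\nabla^2G(x))^2\preceq B^2$ and $\|B\|_F^2=b'\,\mathbb E\|M\|_F\le b'^2$. The square root is operator monotone, so $\pm\nabla^2G(x)\preceq B$. ∎

*Proof of Proposition 2.* Dividing both functions by $\tau$, assume $\tau=1$. Let $G(x)=\mathbb P(x+\xi\in A)$.

We may assume that $\Phi_0,\Phi_1$ are smooth with bounded Hessians. Indeed, convolution with a smooth, compactly supported density preserves the hypotheses. As the support shrinks, the gradients converge almost everywhere. The probabilities in the statement then converge, because $G$ is bounded and continuous.

Put $h=\Phi_1-\Phi_0$ and $\Phi_t=\Phi_0+th$, which is convex and $R$-Lipschitz for $t\in[0,1]$. Let
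$$p(t)=\mathbb E\,G\Big(\frac1J\sum_j\nabla\Phi_t(g_j)\Big).$$
Write $g=g_1$, $x=\nabla\Phi_t(g)/J$, $z=\frac1J\sum_{j\ge2}\nabla\Phi_t(g_j)$ and $H=\nabla^2\Phi_t(g)\succeq0$. Then $z$ is independent of $g$, and $\|x\|\le R/J\le\Lambda^{-1/2}$. By symmetry among the $g_j$, followed by Gaussian integration by parts in $g$,
$$p'(t)=\mathbb E\langle\nabla G(z+x),\nabla h(g)\rangle=\mathbb E\Big[h(g)\Big(\langle g,\nabla G(z+x)\rangle-\frac1J\operatorname{tr}\big(\nabla^2G(z+x)H\big)\Big)\Big].$$

Condition on $z$ and apply Lemma 4 to the set $A-z$, obtaining $b_z$ and $B_z$. Part 2 gives
$$\mathbb E_g|\langle g,\nabla G(z+x)\rangle|\le C\sqrt\Lambda\,b_z.$$
Since $H\succeq0$, part 3 gives $|\operatorname{tr}(\nabla^2G(z+x)H)|\le\operatorname{tr}(B_zH)$. The matrix $B_z$ does not depend on $g$, so a second integration by parts yields
$$\mathbb E_g\operatorname{tr}(B_zH)=\mathbb E_g\langle B_zg,\nabla\Phi_t(g)\rangle\le R\|B_z\|_F\le CR\Lambda b_z.$$
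Using $|h|\le\Delta$, then $R/J\le\Lambda^{-1/2}$, and finally part 1, we obtain
$$|p'(t)|\le C\Delta\sqrt\Lambda\;\mathbb Eb_z\le C\Delta\sqrt\Lambda\,\big(p(t)+e^{-\Lambda}\big).$$
Integrating the derivative of $\log(p(t)+e^{-\Lambda})$ over $[0,1]$ completes the proof. ∎

## Appendix B. Analysis of Algorithms 1 and 2

Call a vector $\xi$ *regular* if $|\langle\xi,v-v'\rangle|\le3\sqrt D\,\|v-v'\|$ for all $v,v'\in V$. This property is unchanged by translating or rescaling $V$. A standard Gaussian vector fails to be regular with probability at most $e^{2D-9D/2}\le e^{-2\Lambda}$.

Since $\tau_K>\theta/(2\sqrt D)$ and $C_0$ is large, the parameters satisfy
$$2^K\le160\Lambda\sqrt D,\qquad K+1\le\Lambda,\qquad \kappa_K\le4D/\theta^2\le\eta\sqrt D,\qquad 2/\tau_K\le\eta. \tag{6}$$

### B.1 Proof of Lemma 1

Let $v_*$ minimize $Q(v)-\eta\langle g,v\rangle$ over $U$. Define
$$\operatorname{gap}(v)=Q(v)-Q(v_*)-\eta\langle g,v-v_*\rangle\ge0,\qquad \Gamma(z)=\max_{v\in U}\Big\{|\langle z,v-v_*\rangle|-\tfrac12\operatorname{gap}(v)\Big\}.$$

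**Fresh noise gains little.** We claim that if $z\sim\mathcal N(0,s^2I_m)$ is independent of $g$, then
$$\mathbb E\,\Gamma(z)\le2s^2\sqrt{2D}/\eta. \tag{7}$$
Let $\Phi(w)=\max_U\{\langle w,v\rangle-Q(v)\}$, and define $\Gamma_+$ like $\Gamma$ but without the absolute value. Then $\Gamma_+\ge0$, so $\Gamma(z)\le\Gamma_+(z)+\Gamma_+(-z)$. Moreover,
$$2\Gamma_+(z)=\Phi(\eta g+2z)-\Phi(\eta g)-2\langle z,v_*\rangle.$$
The last term has mean zero, and $\eta g+2z$ has the law of $\sqrt{\eta^2+4s^2}\,g$. Hence
$$\mathbb E\,\Gamma(z)\le\big(\sqrt{\eta^2+4s^2}-\eta\big)\,\mathbb E\max_{v\in U}\langle g,v\rangle\le\frac{2s^2}\eta\sqrt{2D}.$$

**A potential.** Put
$$P_j=\min_{v\in U}\big\{2\operatorname{gap}(v)/\kappa_j+\|v-\bar v_j\|^2\big\}.$$
Comparing $v_{0,1}$ with $v_*$ gives $\operatorname{gap}(v_{0,1})\le2\Gamma(g_{0,1}/\tau_0)$. Since $\bar v_0=v_{0,1}$, (7) gives $\mathbb EP_0\le8\sqrt{2D}/\eta$.

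For $j\ge1$, substitute $y_{j-1}=\bar v_{j-1}+\tau_{j-1}\xi_{j-1}$. Up to a constant, the objective defining $v_{j,i}$ becomes
$$\operatorname{gap}(v)+\kappa_{j-1}\|v-\bar v_{j-1}\|^2-\langle z_{j,i},v-v_*\rangle,\qquad z_{j,i}=(\xi_{j-1}+g_{j,i})/\tau_j. \tag{8}$$
Here $z_{j,i}\sim\mathcal N(0,8\kappa_{j-1}I_m)$ is independent of $g$. Let $u$ attain $P_{j-1}$. Compare $v_{j,i}$ with $u$ in (8), and bound both inner products using $\Gamma$:
$$\tfrac12\operatorname{gap}(v_{j,i})+\kappa_{j-1}\|v_{j,i}-\bar v_{j-1}\|^2\le\tfrac32\operatorname{gap}(u)+\kappa_{j-1}\|u-\bar v_{j-1}\|^2+2\Gamma(z_{j,i}).$$
Dividing by $\kappa_{j-1}=\kappa_j/4$ gives
$$2\operatorname{gap}(v_{j,i})/\kappa_j+\|v_{j,i}-\bar v_{j-1}\|^2\le P_{j-1}+2\Gamma(z_{j,i})/\kappa_{j-1}.$$
Average over $i$. The mean $\bar v_j$ minimizes the average squared distance to the $v_{j,i}$, so the averaged left side is at least $P_j$. By (7), $\mathbb EP_j\le\mathbb EP_{j-1}+32\sqrt{2D}/\eta$. The choice of $\eta$ now gives $\mathbb EP_K\le\theta^2$.

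**Decoding.** With probability at least $3/4-2e^{-2\Lambda}\ge1/2$, we have $P_K\le4\theta^2$ and both $g$ and $\xi_K$ are regular. On this event, let $u$ attain $P_K$. Then $\|u-\bar v_K\|\le2\theta$ and $\operatorname{gap}(u)\le2\theta^2\kappa_K\le8D$. If $u_0$ minimizes $Q$ over $U$, then
$$Q(u)-Q(u_0)\le\operatorname{gap}(u)+\eta\langle g,u-u_0\rangle\le8D+6\eta\sqrt D\le7\eta\sqrt D.$$
Finally, $\|\hat v-y_K\|\le\|u-y_K\|$ implies
$$\|\hat v-\bar v_K\|^2-\|u-\bar v_K\|^2\le2\tau_K\langle\xi_K,\hat v-u\rangle\le6\theta\big(\|\hat v-\bar v_K\|+\|u-\bar v_K\|\big).$$
Thus $\|\hat v-\bar v_K\|\le8\theta$ and $\|\hat v-u\|\le10\theta$. ∎

### B.2 Proof of Theorem 2

By (6), there are $O(\Lambda^22^K)=O(\Lambda^3\sqrt D)$ queries, made in $O(\Lambda^2)$ rounds. Below, $q$ is the rescaled score. We first analyze *confined* $\mathsf{Select}$, which uses confined $\mathsf{Contract}$ throughout.

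**Privacy of the confined algorithm.** Treat the shared vectors $g$ as public randomness, and regard all $y_j$ and $p_k$ as released. Later steps depend on earlier ones only through these quantities.

Condition on everything released before a given $y_j$, and define
$$\Phi_{\mathcal D}(w)=\max_{v\in U}\Big\{\langle w,v\rangle-\tau_j\big(Q(v)+\kappa_{j-1}\|v-y_{j-1}\|^2-\eta\langle g,v\rangle\big)\Big\},$$
again omitting the middle term for $j=0$. This function is convex and $1$-Lipschitz, and it has sensitivity $\tau_j\Delta_0$. Almost surely $v_{j,i}=\nabla\Phi_{\mathcal D}(g_{j,i})$. The batch size is $2^j=\sqrt\Lambda/\tau_j$, so Proposition 2 shows that $y_j$ is $(C\sqrt\Lambda\Delta_0,e^{-\Lambda})$-private.

The projection in Step 3 of $\mathsf{Contract}$ is post-processing. The score $S$ has sensitivity $\Delta_0$, so the choice of $p_{k+1}$ is $(2\Delta_0,0)$-private. There are at most $2\Lambda^3$ releases, and for small $c_0$ each is $(\varepsilon/(4\Lambda^2),e^{-\Lambda})$-private. By (F3), confined $\mathsf{Select}$ is $(\varepsilon,\delta/2)$-private.

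**Accuracy of the confined algorithm.** Let $\mathcal E$ be the event that:

- all Gaussian vectors drawn are regular;
- in each stage, at least one run satisfies the conclusion of Lemma 1;
- in each stage, the chosen score exceeds the least score by at most $2\Lambda$.

On every data set,
$$\mathbb P(\mathcal E^c)\le C\Lambda^3\sqrt D\,e^{-2\Lambda}+\Lambda2^{-\Lambda}+\Lambda^2e^{-2\Lambda}\le\delta/8.$$
Define
$$M_k=\min_{v\in V}\{q(v)+\omega\|v-p_k\|^2/R_k^2\}-\min_Vq.$$
Then $M_0\le\omega/9$. Suppose $M_k\le\omega/4$. The point attaining $M_k$ is within $R_k/2$ of $p_k$, so $\min_UQ=\min_Vq+M_k$. On $\mathcal E$, some output of stage $k$ is therefore within $10\theta R_k=20\theta R_{k+1}$ of a point $u$ with $q(u)\le\min_Vq+M_k+7\eta\sqrt D$. Hence
$$M_{k+1}\le M_k+7\eta\sqrt D+400\theta^2\omega+2\Lambda\le M_k+\frac\omega{8\Lambda}.$$
By induction, $M_k\le\omega/9+\omega/8<\omega/4$ for all $k\le\Lambda$.

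Since $R_\Lambda<1$ and $V\subset\mathbb Z^m$, the point attaining $M_\Lambda$ is $p_\Lambda$ itself. So $q(p_\Lambda)-\min_Vq\le\omega/4=O(\Lambda^3D)$. In the original units, this is $O(\Lambda^{11/2}D\Delta/\varepsilon)$.

**Removing the confinement.** Work on $\mathcal E$, in the normalized coordinates of a stage. As $M_k\le\omega/4$, there is $u_0\in V$ with $\|u_0\|\le1/2$ and $Q(u_0)\le\min_Vq+\omega/4$. Any $v\in V$ with $r=\|v\|>1$ satisfies
$$Q(v)-Q(u_0)\ge\omega r^2-\omega/4\ge\tfrac34\omega r.$$
Expand the other terms of Step 2 as in (8), and use $\|\bar v_{j-1}\|\le1$, regularity and (6). These terms favor $v$ over $u_0$ by at most
$$\kappa_K+3\sqrt D\,(\eta+2/\tau_K)\cdot\tfrac32r\le10\eta\sqrt D\,r<\tfrac34\omega r.$$
Thus every minimizer over $V$ lies in $U$.

Minimizers within $\mathsf{Contract}$ are almost surely unique, because each objective has a fresh Gaussian linear term. With shared randomness, the actual and confined algorithms therefore agree almost surely on $\mathcal E$. Accuracy transfers directly. Privacy follows from (F4), since $\delta/2+(1+e)\delta/8\le\delta$. ∎

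## Appendix C. Analysis of Algorithm 3 and the Transfer Lemma

### C.1 Proof of Lemma 2

We maintain the invariant
$$\sum_iw_{t,i}(f)\le W_t\quad\text{for all }f\in\mathcal H_t, \tag{9}$$
which holds for $t=1$. Call the draw of $U_1,\dots,U_m$ in round $t$ *good* if:

- (a) for every $f\in\mathcal H_t$, the vector $\phi(f)$ has at most $8s$ nonzero entries;
- (b) whenever $f,h\in\mathcal H_t$ and $\phi(f)=\phi(h)$, the weights $w_{t,i}(f)$ of the indices with $|f(Z_i)-h(Z_i)|>\gamma/16$ sum to at most $W_t/16$.

**Draws are good with high probability.** Condition on a history satisfying (9). Fix a cover of radius $\gamma/(80T)$ and size at most $N$, and write $f'$ for a cover element approximating $f$. The function $\log w_{t,i}$ is $(T/\gamma)$-Lipschitz in $f(Z_i)$. So $w_{t,i}(f)$ and $w_{t,i}(f')$ are within a factor $2$ of each other.

For (a), the support of $\phi(f)$ is contained in $\{i:U_i\le2s\,w_{t,i}(f')/W_t\}$. The size of this set is a sum of independent indicators with mean at most $4s$. It exceeds $8s$ with probability at most $e^{4(e-1)s-8s}\le e^{-s}$.

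If $f,h$ violate (b), consider
$$A=\{i:|f'(Z_i)-h'(Z_i)|>3\gamma/80\}.$$
This set contains every index with $|f(Z_i)-h(Z_i)|>\gamma/16$, so $\sum_{i\in A}w_{t,i}(f')>W_t/32$. On the support of $\phi(f)=\phi(h)$, the two functions differ by less than $\gamma/80$, so $A$ avoids that support. Hence $U_i>s\,w_{t,i}(f')/(2W_t)$ for every $i\in A$. For a fixed pair $(f',h')$ whose set $A$ has this much weight, the probability of this event is at most $e^{-s/64}$.

By a union bound, the draw is bad with probability at most $Ne^{-s}+N^2e^{-s/64}\le\delta'$.

**Good draws preserve the invariant.** Whichever $p$ is selected, every $f\in\mathcal H_{t+1}$ has $\phi(f)=\phi(h_t)$. By (b) and the inequality $e^x\le1+2x$ on $[0,1]$,
$$\sum_iw_{t+1,i}(f)\le\sum_iw_{t,i}(f)\big(1+2\chi(f(Z_i)-h_t(Z_i))\big)\le\Big(1+\frac18+\frac18\Big)W_t\le W_{t+1}.$$
Thus, on every data set, all draws are good with probability at least $1-T\delta'$.

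**Diameter.** If all draws are good, then (9) at time $T+1$ gives
$$\sum_{t\le T}\chi(f(Z_i)-h_t(Z_i))\le\log m+T/4<T/2$$
for every $i$ and every $f\in\mathcal H_{T+1}$. The function $\chi$ is even and subadditive. So any $f,h\in\mathcal H_{T+1}$ satisfy $T\chi(f(Z_i)-h(Z_i))<T$ for all $i$, which means $\|f-h\|_Z<\gamma$.

**Score and calls.** Property (a) implies $|V|\le(1+161m/\gamma)^{8s}=e^D$, and (F1) gives $D=\tilde O(d_{\gamma^\circ})$. The score induced on $V$ has sensitivity $\Delta$, and its value at $p$ is $\min_{\mathcal H_{t+1}}q$. Applying Theorem 2 in each round proves the score bound, with total failure probability at most $2T\delta'\le\delta$. The numbers of calls and rounds are fixed by the parameters, so their bounds hold always.

**Privacy.** Whether a draw is good depends only on the draw, the public points and the earlier selections and draws. The variant that halts at the first bad draw is therefore $(\varepsilon,T\delta')$-private, by Theorem 2 and (F3). It agrees with $\mathsf{Refine}$ with probability at least $1-T\delta'$. Since $(2+e)T\delta'\le\delta$, (F4) completes the proof. ∎

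### C.2 Proof of Lemma 3

If $\sigma m<8\log(2/\beta)$, the claim is trivial. Otherwise we use rejection sampling, as in Haghtalab et al. (2021). Accept each $Z_i$ independently with probability $\sigma\,\frac{d\nu_x}{d\mu}(Z_i)$. With probability at least $1-\beta/2$, the number $M$ of accepted points is at least $\sigma m/2$. Given $M$, the accepted points are independent draws from $\nu_x$.

Pool them with the private features, permute the pool at random, and condition on the resulting sequence. The positions of the accepted points form a uniformly random subset of size $M$. Take a cover of radius $\gamma$ on the pool. By (F1), its size $N$ satisfies $\log N=\tilde O(d_{\gamma/4})$.

For each pair $f',h'$ in the cover, let $A_{f',h'}$ be the set of positions where they differ by more than $4\gamma$. A fixed set of $k$ positions avoids all accepted points with probability at most
$$\big(n/(n+M)\big)^k\le e^{-kM/(n+M)}.$$
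So with probability at least $1-\beta/2$, every $A_{f',h'}$ that avoids the accepted points has size at most $(1+n/M)\log(2N^2/\beta)$.

Now let $\|f-h\|_Z\le2\gamma$, and let $f',h'$ approximate $f,h$. The set $A_{f',h'}$ avoids the accepted points and contains every private point at which $|f-h|>6\gamma$. Dividing its size by $n$ gives the claim. ∎

## Appendix D. Proof of Proposition 1

Take $\mathcal Y=[-1,1]\times\{\pm1\}$ and $\ell(u,(t,b))=\frac12\max\{b(t-u),0\}$. Let $x_1,\dots,x_k$ be $\gamma$-shattered with witnesses $r_i$, and put $p=\min\{1,k/(4\varepsilon n)\}$.

Draw $b\in\{\pm1\}^k$ uniformly. Each example has a uniformly random feature $x_i$. With probability $p$ it is *informative* and has label $(r_i+b_i\gamma,b_i)$. Otherwise it has label $(-1,1)$, on which every prediction has zero loss. Some member of $\mathcal F$ has zero risk. The feature marginal does not depend on $b$, so public data reveals nothing about $b$.

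Fix $i$. By Markov's inequality, with probability at least $3/4$ there are at most $1/\varepsilon$ informative examples at $x_i$. Condition on features and informative positions with this property, and on all $b_j$ with $j\ne i$. Let $\mathbb P_\pm$ be the law of the output when $b_i=\pm1$, and let $A=\{\hat f(x_i)\le r_i\}$. Group privacy gives $\mathbb P_-(A)\le e\,(\mathbb P_+(A)+\delta/\varepsilon)$, so
$$\mathbb P_+(A)+\mathbb P_-(A^c)\ge1/e-1/10\ge1/4.$$
Thus $b_i(\hat f(x_i)-r_i)\le0$ with overall probability at least $3/32$. In that case an informative example at $x_i$ costs at least $\gamma/2$. The expected risk is therefore at least
$$\frac{3p\gamma}{64}\ge\frac\gamma{100}\min\Big\{1,\frac k{\varepsilon n}\Big\}.$$
Taking the supremum over $\gamma$ and over shattered sets proves the first claim.

For the 0-1 loss, take a shattered set $x_1,\dots,x_d$ and let $k=d-1$. Use $(x_i,(1+b_i)/2)$ as the informative examples and $(x_d,0)$ as the uninformative one. The same argument gives expected excess risk at least $3p/32$. ∎
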